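# Non-nested least-squares model averaging: short proofs of the oracle-risk regimes and the all-subset bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** B. Cui and Yang (2026) showed that the log ratio of the oracle risks of model selection (MS) and non-nested model averaging (MA) has the order of an explicit sum along a reoptimization path. We give a short, self-contained proof under their assumptions. It rests on one two-sided inequality for the gain from admitting a model, and on the fact that the admitted model adds variance in proportion to its squared weight. The resulting bound has explicit constants and holds for every sample size and every admission rule. We also give a short proof of their all-subset guarantee for dynamic model averaging (DMA), in which the triangle inequality takes the place of an analysis of adaptive validation. Under the same hypotheses, this proof lowers their factor $1+o(1)$ to a constant below one.

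## 1. Introduction

Given several regression models, one may predict with a single model or with a weighted combination. Much of the theory of combination concerns how closely estimated weights can match an oracle (Yang, 2001; Hansen, 2007; Peng, 2025). A separate question is how far the MA oracle lies below the MS oracle. For nested models, Peng and Yang (2022) and Xu and Zhang (2025) answered it under decay conditions on the coefficients, and G. Cui and Yang (2026) gave necessary and sufficient conditions for a substantial gain.

The work closest to ours is B. Cui and Yang (2026), hereafter CY, which treats non-nested collections. Its main oracle result, Theorem 4.1 there, characterizes three regimes of improvement through a path that admits one model at a time. Its main guarantee for a data-driven procedure, Theorem 5.2 there, states that DMA attains the all-subset oracle risk under orthogonal designs. We consider two questions.

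*$Q_1$: How little must be known about a single admission to obtain the three regimes?*

*$Q_2$: Can the all-subset guarantee be proved without analyzing how the search depends on the validation noise?*

For $Q_1$, we keep track of the weight $\eta$ that the admitted model actually receives. Expanding one square bounds the gain by a quadratic in $\eta$, and we use that bound twice. Its maximum over $\eta$ recovers the one-step estimate of CY. Its linear term shows that a large gain requires a large weight, whose variance then remains in the new risk. Hence no admission reduces the risk by more than a fixed factor, and logarithms can be summed along the path. We need no formula for the reoptimized weights and no separate treatment of models that leave the active set.

For $Q_2$, CY first develop adaptive-risk bounds (their Theorem 5.1) to account for reuse of the validation sample. We use the triangle inequality instead. We compare DMA with the oracle average after deleting some estimates that have the wrong sign. This comparison point satisfies the dimension constraints for every realization of the data, so no concentration inequality or exceptional event is needed.

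Several ingredients are borrowed. The path, the assumptions and the one-step comparison of the relative gain with $\rho\theta^2$ are due to CY. So is the plan of using the coordinates at the noise level to create a margin over the fixed-weight oracle. The termination argument is that of Wolfe (1976); see also Lacoste-Julien and Jaggi (2015). Our optimization bound uses the recursion of Frank and Wolfe (1956), with a random block as in Lacoste-Julien et al. (2013). Replacing a wrongly signed estimate by zero is akin to the positive-part argument of Baranchik (1964). Everything we use from these sources is proved below.

CY defer their proofs to a supplement that was not part of the version available to us. Our comparisons therefore refer to the route described in their main text, and individual steps may overlap with that supplement. We know of no other proof of either theorem.

Section 2 fixes notation and Section 3 describes the path. Sections 4 and 5 state the two theorems, and Section 6 concludes. Complete proofs are in the Supplementary Material at the end of this paper.

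## 2. Problem set-up

Let $Y=\mu+\epsilon\in\mathbb R^n$, where $\mu=\mathcal X\beta$, the $n\times p_n$ design $\mathcal X$ is fixed, $E\epsilon=0$ and $E\epsilon\epsilon^T=\sigma^2I_n$ with $0<\sigma^2<\infty$. The candidates are nonempty sets $S_1,\dots,S_{M_n}$ of linearly independent columns. Candidate $m$ has orthogonal projection $P_m$ and estimator $\hat\mu_m=P_mY$.

Let $\mathcal H_n$ be the simplex of weights, $e_m$ its vertices, and $\mathcal H_n(\mathcal A)$ its face supported on $\mathcal A$. For $w\in\mathcal H_n$, put $P(w)=\sum_mw_mP_m$ and $\hat\mu(w)=P(w)Y$. The risk is

$$
R_n(w)=\frac1nE\|\hat\mu(w)-\mu\|^2=\frac{\|(I_n-P(w))\mu\|^2}{n}+\frac{\sigma^2}{n}\operatorname{tr}\{P(w)^2\}.
$$

Since $\operatorname{tr}(P_iP_j)\ge0$ for all $i,j$,

$$
R_n(w)\ge\frac{\sigma^2}{n}\,w_m^2\,|S_m|\qquad\text{for every }m. \tag{1}
$$

In particular, all risks are positive.

Write $R_n(m)=R_n(e_m)$. Let $m_n^*$ minimize $R_n(m)$, let $w_n^*$ minimize $R_n(w)$, and set $\Delta_n=R_n(m_n^*)-R_n(w_n^*)$. The three regimes of CY are:

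1. *asymptotic equivalence*: $\Delta_n/R_n(m_n^*)\to0$;
2. *nonvanishing proportional improvement*: $\Delta_n\asymp R_n(m_n^*)\asymp R_n(w_n^*)$;
3. *improvement in risk order*: $R_n(w_n^*)/R_n(m_n^*)\to0$.

## 3. The oracle path and the gain from one admission

We suppress $n$ in quantities indexed by the step $k$. An *oracle path* starts at $w_0=e_{m_n^*}$. At step $k$ its active set is $\mathcal A_k=\operatorname{supp}(w_k)$. It picks $m_k\notin\mathcal A_k$ and a minimizer $w_{k+1}$ of $R_n$ over $\mathcal H_n(\mathcal A_k\cup\{m_k\})$, subject to the gain

$$
\gamma_k=R_n(w_k)-R_n(w_{k+1})
$$

being positive. It stops when no such candidate exists, and $K_n$ denotes the number of admissions. Algorithm 1 of CY is the oracle path that always takes the largest gain.

Let $u_k=\hat\mu_{m_k}-\hat\mu(w_k)$. A *contrast* at step $k$ is a combination $\sum_{i\in\mathcal A_k}h_i\hat\mu_i$ with nonrandom coefficients summing to zero. Define

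$$
s_k=\frac1nE\big[\{\mu-\hat\mu(w_k)\}^Tu_k\big],\qquad
c_k=\frac1nE\|u_k\|^2,\qquad
q_k=\min_{\text{contrasts }\ell}\frac1nE\|u_k+\ell\|^2 .
$$

Let $\eta_k$ be the weight of $m_k$ in $w_{k+1}$.

**Proposition 1 (Gain from one admission).** *Every oracle path is finite and ends at an MA oracle. At each admission, $0<2s_k\le c_k$ and*

$$
\frac{s_k^2}{c_k}\ \le\ \gamma_k\ \le\ 2\eta_ks_k-\eta_k^2q_k. \tag{2}
$$

Maximizing the right side over $\eta_k$ gives the upper bound $s_k^2/q_k$ in Proposition 1 of CY. Retaining $\eta_k$ lets us combine (2) with (1). The proof is in Section S1.

## 4. Oracle risk improvement

The residualized model-averaging importance and the projection contribution of an admission are, respectively,

$$
\theta_k=\frac{s_k}{c_k-s_k},\qquad
\rho_k=\frac{|S_{m_k}|-\operatorname{tr}\{P(w_k)P_{m_k}\}}{\operatorname{tr}\{P(w_k)^2\}}.
$$

The numerator of $\rho_k$ lies in $[0,|S_{m_k}|]$, because $0\preceq P(w_k)\preceq I_n$. Write $V_k=\sigma^2\operatorname{tr}\{P(w_k)^2\}/n$ for the current variance. The two assumptions of CY are as follows, with constants independent of $k$ and $n$.

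**Assumption 1 (Scale balance).** For some $C_B,C_S\in[0,\infty)$ and $\delta\in[0,1)$, every admission satisfies

$$
\frac{\|(I_n-P(w_k))\mu\|^2}{n}\le C_BV_k,\qquad
-\delta\rho_kV_k\le\frac{\mu^TP(w_k)(I_n-P_{m_k})\mu}{n}\le C_S\rho_kV_k .
$$

**Assumption 2 (Stable reoptimization).** For some $C_F<\infty$, every admission satisfies $c_k\le C_Fq_k$.

**Theorem 4.1 (Oracle-risk regimes).** *For every $n$ and every oracle path satisfying Assumptions 1 and 2, the sum $\Sigma_n=\sum_{k=0}^{K_n-1}\rho_k\theta_k^2$ obeys*

$$
\frac{1-\delta}{2(1+C_B)}\,\Sigma_n\ \le\ \log\frac{R_n(m_n^*)}{R_n(w_n^*)}\ \le\ C_F(1+C_S)(9+8C_S)\,\Sigma_n. \tag{3}
$$

*Consequently, regimes 1, 2 and 3 hold if and only if $\Sigma_n\to0$, $\Sigma_n\asymp1$ and $\Sigma_n\to\infty$, respectively.*

For the largest-gain path, this gives Theorem 4.1 of CY. The upper bound is the delicate half. The one-step estimate $\gamma_k/R_n(w_k)\asymp\rho_k\theta_k^2$ does not imply it, since a step that removed almost all of the risk would have bounded relative gain and an arbitrarily large log ratio. Inequality (1) excludes such steps. The proof is in Section S2.

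## 5. Dynamic model averaging

### 5.1 Candidate construction and weight reoptimization

Split the data into a fitting sample $(\mathcal X_F,Y_F)$ and a validation sample $(\mathcal X_W,Y_W)$, of sizes $n_F$ and $n_W$. We condition on the designs and the split. Fix integers $1\le d_v\le d\le p_n$. A support $S$ is *admissible* if $1\le|S|\le d$ and its fitting design has full column rank.

For weights $w$ on supports, let $\hat\mu_F(w)$ be the weighted average of the least-squares fits from the fitting sample, evaluated at $\mathcal X_W$. The validation criterion is $Q(w)=\|Y_W-\hat\mu_F(w)\|^2/n_W$.

DMA (Algorithm 2 of CY, with complete comparisons) maintains a collection $\mathcal C_t$ and weights $\hat w_t$ minimizing $Q$ over the simplex on $\mathcal C_t$. The collection $\mathcal C_0$ consists of one admissible support, which may depend on the fitting sample. In round $t$, the *proposals* are all admissible supports

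$$
(S\setminus D)\cup A,\qquad \hat w_{t,S}>0,\quad D\subseteq S,\quad A\subseteq S^c,\quad |D|,|A|\le d_v .
$$

For each proposal $U$, the criterion is minimized over the simplex on $\mathcal C_t\cup\{U\}$. A proposal with the largest reduction is admitted if that reduction is positive; otherwise nothing changes. Ties are broken by fixed measurable rules. After a deterministic number $T$ of rounds, the risk is

$$
R_T=E\|\hat\mu_F(\hat w_T)-\mathcal X_W\beta\|^2/n_W .
$$

### 5.2 The all-subset oracle guarantee

For nonrandom weights on all nonempty supports, with no dimension bound, let $R_{p_n}(w)=E\|\hat\mu_F(w)-\mathcal X_W\beta\|^2/n_W$. Let $w^*$ be a minimizer, and let $e_S$ put unit weight on $S$. The assumptions are again those of CY.

**Assumption 3 (Gaussian errors).** $\epsilon\sim N(0,\sigma^2I_n)$.

**Assumption 4 (Orthogonality and signals at the noise level).** $\mathcal X_F^T\mathcal X_F=n_FI_{p_n}$, $\mathcal X_W^T\mathcal X_W=n_WI_{p_n}$ and $p_n\to\infty$. For fixed $0<c_\beta\le C_\beta<\infty$ and $0<\pi_0\le1$, the set $G=\{j:c_\beta\le n_F\beta_j^2/\sigma^2\le C_\beta\}$ has at least $\pi_0p_n$ elements.

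With $\Phi$ the standard normal distribution function, define

$$
\kappa=\frac{\pi_0}{2}\Big(\frac{c_\beta}{1+c_\beta}\Big)^2\Phi\big(-1-\sqrt{C_\beta}\big),\qquad
\bar\eta=\pi_0\min\Big\{\frac{c_\beta^2}{1+c_\beta},\frac1{1+C_\beta}\Big\},
$$

$$
c_d=1-\frac{\pi_0}{1+C_\beta},\qquad c_W=\Big(\frac{16}{\kappa}\Big)^2,\qquad
\omega_n=\frac{d^2}{Td_v^2}\Big(1+\frac{n_F\|\beta\|^2}{p_n\sigma^2}\Big).
$$

**Theorem 5.1 (All-subset bound and improvement over selection).** *Under Assumptions 3 and 4, suppose that $d\ge c_dp_n$, $n_W\ge c_Wn_F$ and $\omega_n\le(\kappa/64)^2$. As soon as $\lfloor\pi_0p_n/2\rfloor\ge1+1/c_\beta$, DMA with any admissible initial support satisfies*

$$
R_T\le(1-\kappa/4)^2R_{p_n}(w^*),\qquad R_{p_n}(w^*)\le(1-\bar\eta)\min_SR_{p_n}(e_S). \tag{4}
$$

The constants $c_d\in(0,1)$ and $c_W>1$ depend only on $c_\beta,C_\beta,\pi_0$, and $\bar\eta$ is the constant that CY call $\eta_0$. Their Theorem 5.2 assumes $\omega_n\to0$ and concludes that

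$$
R_T\le\{1+o(1)\}R_{p_n}(w^*),\qquad \limsup_{n\to\infty}\frac{R_T}{\min_SR_{p_n}(e_S)}\le1-\bar\eta .
$$

Both conclusions follow from (4). A factor below one is possible because the benchmark uses fixed weights and only the fitting sample, whereas DMA also sees the validation sample. The proof is in Section S3.

## 6. Conclusion and discussion

The oracle-risk regimes follow from the one-step inequality (2) and the variance bound (1). Greedy choice of the admitted model plays no role. The DMA guarantee follows from a deterministic optimization bound, one explicit comparison point and the triangle inequality. Normality enters only through a lower bound on the probability of a sign error.

We have not optimized the constants. In particular, $c_W$ is far too large to guide a practical sample split. We have also not revisited the other results of CY, including those on small collections, correlated designs and incomplete proposal pools.

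## Supplementary Material

### S1. Proof of Proposition 1

Give random vectors the inner product $\langle Z,Z'\rangle=n^{-1}E(Z^TZ')$, with norm $|\cdot|$. Put $z(w)=\hat\mu(w)-\mu$, so that $R_n(w)=|z(w)|^2$.

*Termination.* Each $w_k$ minimizes $R_n$ over $\mathcal H_n(\mathcal A_k)$, so the active set determines the risk. The risk strictly decreases, so no active set recurs and the path is finite. At the last point, no move toward a vertex lowers the risk. Its error $z$ therefore satisfies $\langle z,z(e_m)-z\rangle\ge0$ for all $m$. Averaging with any $w\in\mathcal H_n$ gives $\langle z,z(w)\rangle\ge|z|^2$, and hence $|z(w)|\ge|z|$.

*One admission.* Let $z=z(w_k)$ and drop the index $k$ from the other quantities, so that $s=-\langle z,u\rangle$ and $c=|u|^2$. The active weights are positive and optimal, so $z$ is orthogonal to every contrast. The vector $w_{k+1}-w_k-\eta(e_m-w_k)$ is supported on $\mathcal A_k$ and sums to zero. Thus $z(w_{k+1})=z+\eta u+\ell$ for a contrast $\ell$, and

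$$
\gamma=2\eta s-|\eta u+\ell|^2 .
$$

Since $\gamma>0$, both $\eta$ and $s$ are positive. As $\ell/\eta$ is a contrast, $|\eta u+\ell|^2\ge\eta^2q$, which is the upper bound in (2).

The path starts at the MS oracle, so $c-2s=R_n(m)-R_n(w_k)\ge0$. We may therefore move from $w_k$ a fraction $s/c\le1/2$ of the way to $e_m$. The risk there is $|z+(s/c)u|^2=|z|^2-s^2/c$, which gives the lower bound. ∎

### S2. Proof of Theorem 4.1

Fix an admission, drop the index $k$, and write $R=R_n(w_k)$, $R'=R_n(w_{k+1})$, $P=P(w_k)$ and $g=c-s$. Then $s=\theta g$, and $g\le c\le2g$ by Proposition 1. Since $P_m^2=P_m$,

$$
g=\langle P_mY-\mu,\ (P_m-P)Y\rangle=\frac{\mu^TP(I_n-P_m)\mu}{n}+\rho V .
$$

Assumption 1 therefore gives

$$
(1-\delta)\rho V\le g\le(1+C_S)\rho V,\qquad V\le R\le(1+C_B)V .
$$

By (2) and Assumption 2, $\theta^2g/2\le s^2/c\le\gamma\le s^2/q\le C_F\theta^2g$. Hence

$$
\frac{1-\delta}{2(1+C_B)}\,\rho\theta^2\le\frac\gamma R\le C_F(1+C_S)\,\rho\theta^2. \tag{5}
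$$

Using (2) again, $\gamma^2\le4\eta^2s^2\le4\eta^2c\gamma$. Since $\rho V\le\sigma^2|S_m|/n$, inequality (1) at $w_{k+1}$ yields

$$
\gamma\le4\eta^2c\le8(1+C_S)\,\eta^2\rho V\le8(1+C_S)R' .
$$

Thus $R=R'+\gamma\le(9+8C_S)R'$. The inequalities $1-1/t\le\log t\le t-1$ now give

$$
\frac\gamma R\le\log\frac R{R'}\le\frac\gamma{R'}\le(9+8C_S)\frac\gamma R. \tag{6}
$$

Insert (5) into (6) and sum over $k$. The logarithms telescope to $L_n=\log\{R_n(m_n^*)/R_n(w_n^*)\}$, which proves (3).

Finally, $R_n(w_n^*)/R_n(m_n^*)=e^{-L_n}$ and $\Delta_n/R_n(m_n^*)=1-e^{-L_n}$. The three regimes are therefore exactly $L_n\to0$, $L_n\asymp1$ and $L_n\to\infty$. ∎

### S3. Proof of Theorem 5.1

Write $p=p_n$ and measure all risks in units of $\sigma^2/n_F$. Put

$$
b=\frac{\sqrt{n_F}}{\sigma}\beta,\qquad
x=\frac{\mathcal X_F^TY_F}{\sigma\sqrt{n_F}}\sim N(b,I_p),\qquad
y=\frac{\sqrt{n_F}\,\mathcal X_W^TY_W}{\sigma n_W}\sim N\Big(b,\frac{n_F}{n_W}I_p\Big).
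$$

Weights $w$ have the *inclusion vector* $a=\sum_Sw_S\mathbf 1_S$. Let $\circ$ denote the coordinatewise product. By orthogonality, the loss of $\hat\mu_F(w)$ is $\|a\circ x-b\|^2$. In the same units, $Q(w)$ equals

$$
f(a)=\|a\circ x-y\|^2
$$

plus a term free of $w$. Let $\hat a_t$ be the inclusion vector of $\hat w_t$.

Every point of $\mathcal K=\{a\in[0,1]^p:1\le\sum_ja_j\le d\}$ is a mixture of indicators of admissible supports, because the extreme points of $\mathcal K$ have no fractional coordinate. Indeed, with two fractional coordinates, mass can be shifted either way between them. With exactly one, the sum is not an integer, so that coordinate can be moved either way.

**Step 1: the search.** Let $N=\lceil d/d_v\rceil$ and $B=2\|x\|^2+2\|y\|^2$. We claim that, for every realization of the data,

$$
f(\hat a_T)\le f(a)+\frac{4N^2B}{T}\qquad\text{for all }a\in\mathcal K. \tag{7}
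$$

Fix the data, $a$ and $t$. Draw $S$ from the weights $\hat w_t$, and draw an admissible $S'$ whose indicator has mean $a$. Split $S\setminus S'$ into blocks $D_1,\dots,D_N$, filling each to size $d_v$ before starting the next; later blocks may be empty. Split $S'\setminus S$ into $A_1,\dots,A_N$ in the same way. For an independent uniform $i\in\{1,\dots,N\}$, let $U=(S\setminus D_i)\cup A_i$.

The differences $|A_i|-|D_i|$ are all nonnegative or all nonpositive, and they sum to $|S'|-|S|$. So $|U|$ lies between $|S|$ and $|S'|$, and $U$ is a proposal. Moreover, $\mathbf 1_U-\hat a_t$ has entries in $[-1,1]$ and mean $(a-\hat a_t)/N$.

For $\lambda\in[0,1]$, the point $\hat a_t+\lambda(\mathbf 1_U-\hat a_t)$ is feasible when $U$ is evaluated. Therefore

$$
f(\hat a_{t+1})\le f(\hat a_t)+\lambda\nabla f(\hat a_t)^T(\mathbf 1_U-\hat a_t)+\lambda^2\|x\|^2 .
$$

Average over $U$ and use the convexity of $f$. With $h_t=f(\hat a_t)-f(a)$, this gives

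$$
h_{t+1}\le h_t-\lambda h_t/N+\lambda^2B .
$$

The sequence $h_t$ is nonincreasing and $h_0\le B$. If $h_T\le0$, then (7) holds. Otherwise take $\lambda=h_t/(2NB)$ to get $h_{t+1}\le h_t-h_t^2/(4N^2B)$. Then $1/h_{t+1}\ge1/h_t+1/(4N^2B)$, and summing over $t<T$ proves (7).

**Step 2: the comparison point.** A nonrandom inclusion vector $a$ has risk $\sum_j\{(1-a_j)^2b_j^2+a_j^2\}$. This is minimized at $a_j^*=b_j^2/(1+b_j^2)$, with value $r=\sum_ja_j^*\le p$. Fix $G'\subseteq G$ with $|G'|=\lceil|G|/2\rceil$, and set

$$
\tilde a_j=\begin{cases}0,&j\in G'\text{ and }b_jx_j<0,\\ a_j^*,&\text{otherwise.}\end{cases}
$$

The coordinates in $G\setminus G'$ are unchanged, and $1-a_j^*\ge1/(1+C_\beta)$ on $G$. Hence

$$
1\le\Big\lfloor\frac{|G|}2\Big\rfloor\frac{c_\beta}{1+c_\beta}\le\sum_j\tilde a_j\le\sum_ja_j^*\le p-\frac{\pi_0p}{1+C_\beta}\le d .
$$

Thus $\tilde a\in\mathcal K$ always. Also $a^*\in\mathcal K$, so $R_{p_n}(w^*)=r$.

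Deleting a wrongly signed coordinate lowers the loss by $(a_j^*x_j-b_j)^2-b_j^2\ge(a_j^*x_j)^2$. For $j\in G'$, we have $a_j^*\ge c_\beta/(1+c_\beta)$, and the event $\operatorname{sgn}(b_j)x_j\le-1$ has probability at least $\Phi(-1-\sqrt{C_\beta})$. Since $|G'|\ge\pi_0p/2$,

$$
E\|\tilde a\circ x-b\|^2\le r-\kappa p. \tag{8}
$$

**Step 3: the triangle inequality.** Because (7) holds for all $a\in\mathcal K$ at once, it applies to the random point $\tilde a$:

$$
\|\hat a_T\circ x-b\|\le\sqrt{f(\hat a_T)}+\|y-b\|\le\|\tilde a\circ x-b\|+2\|y-b\|+\sqrt{4N^2B/T}.
$$

We have $N\le2d/d_v$ and $EB\le4(p+\|b\|^2)$, so $E(4N^2B/T)\le64p\,\omega_n$. Minkowski's inequality and (8) give

$$
\sqrt{R_T}\le\sqrt{r-\kappa p}+2\sqrt{p\,n_F/n_W}+8\sqrt{p\,\omega_n}.
$$

The first term is at most $\sqrt r-\kappa p/(2\sqrt r)\le\sqrt r-\kappa\sqrt p/2$. Each of the other two is at most $\kappa\sqrt p/8$ by hypothesis. Hence $\sqrt{R_T}\le\sqrt r-\kappa\sqrt p/4\le(1-\kappa/4)\sqrt r$, which is the first bound in (4).

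For the second, every single model has risk at least $r_0=\sum_j\min(b_j^2,1)\le p$, and

$$
r_0-r=\sum_j\frac{\min(b_j^4,1)}{1+b_j^2}\ge|G|\min\Big\{\frac{c_\beta^2}{1+c_\beta},\frac1{1+C_\beta}\Big\}\ge\bar\eta p\ge\bar\eta r_0 .
$$

Thus $r\le(1-\bar\eta)r_0\le(1-\bar\eta)\min_SR_{p_n}(e_S)$. ∎
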